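\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\DD{\mathcal{D}}
\def\GG{\mathcal{G}}
\def\eps{\epsilon}
\def\ii{\mathrm{i}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{The Stationary Distribution of Gossip in Open Multi-Agent Systems: Shot Noise on Graphs and Stable Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study pairwise gossip on a fixed connected graph whose agents are replaced, at rate $\eps$ each, by newcomers with i.i.d.\ values of finite variance. Earlier analyses of such open systems follow the expected variance of the agents' values. We describe their distribution. On every graph, we approximate the centered stationary state in $L^q$, $1<q\le2$, by an explicit shot noise, with an error bound that involves the largest effective resistance of an edge. On large graphs of bounded degree, this determines the expected disagreement of order $q$ up to constant factors, and the law of the state to leading order whenever that disagreement is much larger than $\eps$. On large $d$-dimensional tori, as $\eps\to0$, the empirical distribution of the values is Gaussian for $d=1$ and Gaussian with only half of the expected variance for $d=2$. For $d\ge3$ it is stable of index $1+2/d$, on the scale $\eps^{d/(d+2)}$. On large expanders it has tails of index $1$ on the scale $\eps$. In the last two cases the variance is of order $\eps$, so it does not distinguish these networks and overstates the deviation of a typical agent by a power of $\eps$.
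\end{abstract}

\section{Introduction}

A multi-agent system is \emph{open} when agents join and leave it while its algorithm is running, as happens in peer-to-peer overlays and in long-lived sensor networks. Each newcomer brings a value unrelated to the current agreement. An averaging algorithm therefore settles in a random steady state instead of converging, and the basic question is what this steady state looks like.

For random pairwise gossip \cite{boyd} with all-to-all interactions, the question was answered at the level of second moments by Hendrickx and Martin \cite{HM} and by Monnoyer de Galland, Martin, Gerencs\'er and Hendrickx \cite{MMGH}. They follow scale-independent quantities, called \emph{descriptors}, whose expectations obey small linear systems. If each agent interacts at rate $1$ and is replaced at a small rate $\eps$, they find that the variance $\Delta$ of the agents' values has expectation of order $\eps$. The conclusion of \cite{MMGH} leaves open the treatment of interactions restricted to a graph, and the description of probability distributions instead of expectations.

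These two questions turn out to be linked. The expected variance is of order $\eps$ not only for all-to-all interactions, but also on expanders and on every lattice of dimension $d\ge3$. This suggests that agents differ by about $\sqrt\eps$ on all these networks. We show that this is false on each of them. The variance is carried by a vanishing fraction of the agents. The others are much closer to agreement, at a distance that does depend on the graph.

\subsection{Contribution}

We consider a fixed graph and independent replacements, as described in Section~\ref{sec:model}. Our general result, Theorem~\ref{thm:main} in Section~\ref{sec:general}, compares the stationary state on an arbitrary graph with a shot noise in which each past arrival spreads according to the heat equation. The law of this shot noise is explicit. For large graphs of bounded degree, we obtain the expected disagreement of every order $q\in(1,2]$ up to constants. We also obtain the law of the whole centered state to leading order, as soon as this disagreement is much larger than its minimal order $\eps$. For bounded values, Proposition~\ref{prop:conc} bounds the fluctuations of $\Delta$ itself on every graph.

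In Section~\ref{sec:app} we determine the distribution of the values on tori and on dense networks, and its tails on expanders. Table~\ref{tab} summarizes the outcome. To bring most agents within a distance $\delta$ of each other on these networks, the variance prescribes at least of order $\delta^{-2}$ interactions per lifetime. The true number is of order $\delta^{-1-2/d}$ on large tori of dimension $d\ge3$. It is of order $\delta^{-1}$ on large expanders, and no large network does better.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\hline
Network & $\sqrt{\E\Delta}$ & Typical difference & Distribution of the values\\
\hline
Ring & $\eps^{1/4}$ & $\eps^{1/4}$ & Gaussian\\
Torus, $d=2$ & $\sqrt{\eps\log(1/\eps)}$ & $\sqrt{\eps\log(1/\eps)}$ & Gaussian, variance $\frac12\E\Delta$\\
Torus, $d\ge3$ & $\sqrt\eps$ & $\eps^{d/(d+2)}$ & stable, index $1+2/d$\\
Expander & $\sqrt\eps$ & $\eps$ & tails of index $1$\\
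All-to-all & $\sqrt\eps$ & $\eps$ & semistable, index $1$\\
\hline
\end{tabular}
\caption{Orders of magnitude and limit laws for small $\eps$ and large networks. The required sizes are given in Theorems~\ref{thm:torus}--\ref{thm:dense}.}
\label{tab}
\end{table}

\subsection{Other works on open systems and on averaging}

The stability of open consensus is studied in \cite{FF}, and lower bounds on the mean square error of open averaging algorithms are derived in \cite{MH}. The dependence of the variance on the graph is known for consensus with additive noise. The critical role of dimension $2$ appears in \cite{bamieh}, and effective resistances appear in \cite{vizuete}. These works do not describe the distribution of the values.

Without replacements, gossip is known in probability as the averaging process \cite{AL}. Its mixing is studied on complete graphs in \cite{CDSZ} and on random regular graphs in \cite{YZ}, and its consensus time for random initial values in \cite{EPP,zuo}. Sau \cite{sau} and Eide \cite{eide} prove that it concentrates around the heat flow on tori and on $\Z^d$. The identity behind our Lemma~\ref{lem:gossip} is used on tori in \cite{sau}. For averaging with added load on regular graphs, Kraizberg \cite{kraizberg} gives concentration bounds in terms of effective resistances.

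The closest precedent for our heavy tails comes from physics. Ben-Naim and Machta \cite{BM} observed that Cauchy laws are stationary for a mean-field averaging model, the one-dimensional inelastic Maxwell gas, and found them in simulations with rare injections of energy. It is also classical that randomly placed sources superpose into stable laws \cite{ST}, and the exponent $1+2/d$ is the critical one for the heat equation with measure data \cite{BG}. To our knowledge, neither the shot-noise approximation of open gossip nor the resulting laws on graphs have appeared before.

\section{System Description and preliminaries}\label{sec:model}

We consider a connected graph on a set $V$ of $n\ge2$ positions. Each position $v$ is occupied by an agent holding a value $x_v(t)\in\R$. New values are independent copies of a variable $\xi$ whose distribution $\DD$ has mean $0$ and variance $\sigma^2\in(0,\infty)$. We write $\delta_v$ for the basis vectors of $\R^V$, $|\cdot|_p$ for the $\ell^p$ norm, and $b_e=\delta_u-\delta_v$ for an edge $e=\{u,v\}$.

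\subsection{Evolution of the system}

Two types of events are triggered by independent Poisson clocks.
\begin{enumerate}
\item[(a)] A \emph{gossip} on the edge $e$ occurs at rate $c_e>0$. Its two agents adopt their average, so that $x^+=(I-\frac12b_eb_e^\top)x$.
\item[(b)] A \emph{replacement} at the position $w$ occurs at rate $\eps>0$. It sets $x_w^+$ to a new value drawn from $\DD$.
\end{enumerate}
The fixed-size system of \cite{MMGH} is the complete graph with $c_e=1/n$ and $\eps=1/(2\rho)$, where $\rho$ is their ratio of gossip rate to replacement rate.

Let $L=\frac12\sum_ec_eb_eb_e^\top$ be the Laplacian, with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ and pseudo-inverse $L^\dagger$, and let $P_t=e^{-tL}$. The graph enters our error bounds through the largest effective resistance of an edge,
\[
R=\max_e\,b_e^\top L^\dagger b_e\le\min\Big(\frac{2}{\min_ec_e},\frac2{\lambda_2}\Big).
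\]
Thus $R\le2d_{\max}$ if the degrees are at most $d_{\max}$ and $c_e=1/d_{\max}$. The quantity $R$ is also bounded on \emph{expanders}, by which we mean networks with $\lambda_2$ bounded below that satisfy the following normalization. We only use this normalization where we say so.

\begin{assumption}\label{ass}
There holds $\eps\le1$, and $\sum_{e\ni v}c_e\le1$ for every $v$.
\end{assumption}

We run the clocks on the whole time axis. Almost surely there are periods, arbitrarily far in the past, in which all agents are replaced and no gossip occurs. The state is thus a function of the past events, and its law is the unique stationary one. We write $x$ for the state at time $0$, and say that an event at time $-t$ has \emph{age} $t$.

\subsection{Scale-independent quantities}

Let $\bar x$ be the average of $x$ and $\Pi=I-\frac1n\1\1^\top$. Our descriptors are the empirical distribution $\nu(x)$ of the $n$ deviations $x_v-\bar x$, and the \emph{disagreements of order $q$}
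\[
\Delta_q(x)=\frac1n\sum_v|x_v-\bar x|^q .
\]
The descriptor studied in \cite{MMGH} is $\Delta=\Delta_2$. For a random vector $X$ we set $\|X\|_q=(\frac1n\E|X|_q^q)^{1/q}$, so that $\E\Delta_q(x)=\|\Pi x\|_q^q$. Unless stated otherwise, $C$ denotes constants that depend only on $q$ and $\DD$, and $\asymp$ denotes equality up to such constants.

\subsection{Effect of the past events}

Let $(t_j,w_j,\xi_j)$ be the ages, positions and values of the past arrivals. They form a Poisson process of intensity $\mu\otimes\DD$, where $\mu$ is the product of $\eps\,dt$ on $(0,\infty)$ and the counting measure on $V$. Let $\GG$ be the $\sigma$-field generated by the gossip clocks.

Let $A_t$ be the product of the gossip matrices of age at most $t$, the most recent on the left. It is doubly stochastic and $\E A_t=P_t$. Let $B_t$ be the same product with a factor $I-\delta_w\delta_w^\top$ inserted for each replacement at $w$. Then
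\begin{equation}\label{eq:weights}
x_v=\sum_jW_{vj}\xi_j,\qquad W_{vj}=B_{t_j^-}(v,w_j).
\end{equation}
The weights are nonnegative, depend only on the clocks, and satisfy $\sum_jW_{vj}=1$ and $\sum_vW_{vj}\le1$. In particular,
\begin{equation}\label{eq:apriori}
\E(x_v^2\mid\GG)\le\sigma^2,\qquad \E\bar x^2\le\sigma^2/n .
\end{equation}

The next two lemmas, proved in Appendix~\ref{app:events}, isolate the effect of each type of event.

\begin{lemma}[Gossip]\label{lem:gossip}
Let $D_t=A_t-P_t$. For every $g\in\R^V$,
\begin{equation}\label{eq:L2}
\int_0^\infty\E|D_tg|_2^2\,dt\le\frac R4|g|_2^2 .
\end{equation}
Moreover, for $1<q\le2$, $p\in\{q,2\}$ and every interval $J$ of length $T$,
\begin{equation}\label{eq:Lq}
\Big(\frac1T\int_J\E|D_tg|_p^p\,dt\Big)^{1/p}\le2\Big(\frac RT\Big)^{1-1/q}|g|_p .
\end{equation}
The same bounds hold for $D_t^\top$.
\end{lemma}

For a bounded, $\mu$-integrable and $\GG$-measurable function $f(t,w)$, define
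\[
Y(f)=\sum_jf(t_j,w_j)\xi_j,\qquad
U(f)=\sum_jf(t_j,w_j)x^-_j-\int f(t,w)\,x_w(-t)\,d\mu,
\]
where $x_j^-$ is the value of the agent that arrival $j$ replaces. For a matrix function $K=(K_t)_{t>0}$ we write $K^v(t,w)=K_t(v,w)$, and we let $Y(K)$ and $U(K)$ be the vectors with entries $Y(K^v)$ and $U(K^v)$.

\begin{lemma}[Replacements]\label{lem:repl}
There holds $x=Y(K)-U(K)$ with $K_t=e^{-\eps t}A_t$.
\end{lemma}

\section{The stationary state as a shot noise}\label{sec:general}

\subsection{Description of the shot noise}

We compare $x$ with the following vector, built from the same arrivals:
\[
z=\sum_je^{-\eps t_j}P_{t_j}\delta_{w_j}\xi_j .
\]
In $z$ the arrivals do not interact. Each one spreads deterministically and fades at rate $\eps$. With $\psi(s)=1-\E e^{\ii s\xi}$, its law is given by
\begin{equation}\label{eq:cf}
\E e^{\ii h^\top z}=\exp\Big(-\int\psi\big(e^{-\eps t}(P_th)_w\big)\,d\mu\Big),\qquad h\in\R^V .
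\end{equation}
Its centered part is $\Pi z=Y(k)$ with $k_t=e^{-\eps t}\Pi P_t$. In particular $\E\Delta(z)=\frac{\sigma^2}{2n}\sum_{i\ge2}\frac{\eps}{\eps+\lambda_i}$. Its other moments are governed by the norm
\[
N_q(f)=\inf_{f=f_1+f_2}\big(\|f_1\|_{L^q(\mu)}+\|f_2\|_{L^2(\mu)}\big).
\]
This norm increases with $|f|$. With $q'=q/(q-1)$, H\"older's inequality gives
\begin{equation}\label{eq:dual}
\|f\|_{L^2(\mu)}^2\le N_q(f)\max\big(\|f\|_{L^{q'}(\mu)},\|f\|_{L^2(\mu)}\big).
\end{equation}
The following two lemmas are proved in Appendix~\ref{app:moments}. The estimate on $Y$ is a Poisson version of a classical inequality, see \cite{JS}.

\begin{lemma}\label{lem:moments}
For $1<q\le2$ there holds
\[
\E(|Y(f)|^q\mid\GG)\asymp N_q(f)^q,\qquad \E(|U(f)|^q\mid\GG)\le CN_q(f)^q .
\]
If $f$ is deterministic, then also $\E|U(f)|^q\le C\eta^qN_q(f)^q$, where $\eta^2=\max_w\E x_w^2$.
\end{lemma}

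\begin{lemma}\label{lem:resist}
For every $v$ there holds $\|k^v\|_{L^2(\mu)}^2\le\sqrt{R\eps}$.
\end{lemma}

\subsection{General approximation results}

\begin{theorem}\label{thm:main}
Let $1<q\le2$ and $Z=\|\Pi z\|_q$. On every connected network and for every $\eps>0$,
\begin{equation}\label{eq:main}
\|\Pi(x-z)\|_q\le C\Big((R\eps)^{1/q}+(R\eps)^{1-1/q}Z^{2-q}+\frac Z{\sqrt n}\Big),
\end{equation}
where $C$ depends only on $q$ and $\DD$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. A variance estimate is not enough, because the deviations we want to describe are often much smaller than $\sqrt\eps$. We sort the arrivals by age instead. We show that the randomness of the gossip perturbs the contribution of the ages around $T$ by a \emph{relative} amount $(R/T)^{1-1/q}$, and then sum over dyadic ages.

\begin{corollary}\label{cor:all}
Let $1<q\le2$, and consider networks that satisfy Assumption~\ref{ass} and $R\le R_0$. Constants may depend on $R_0$.
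\begin{enumerate}
\item[(a)] There is $n_0$ such that, for $n\ge n_0$,
\[
\E\Delta_q(x)\asymp\E\Delta_q(z)\asymp\frac1n\sum_vN_q(k^v)^q\ge\frac\eps C .
\]
\item[(b)] Along any sequence with $n\to\infty$ and $\E\Delta_q(x)/\eps\to\infty$, there holds $\|\Pi(x-z)\|_q=o(\|\Pi x\|_q)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Lemma~\ref{lem:moments} gives $Z^q\asymp\frac1n\sum_vN_q(k^v)^q$. Assumption~\ref{ass} implies $\lambda_n\le1$, so $k_t(v,v)\ge e^{-2}/2$ for $t\le1$. Applying \eqref{eq:dual} to the indicator of $(0,1]\times\{v\}$ yields $Z^q\ge\eps/C$. Theorem~\ref{thm:main} then gives $\|\Pi x\|_q\le CZ$. It also gives (b), and $\|\Pi x\|_q\ge Z/2$ when $n$ and $Z^q/\eps$ exceed a large constant.

It remains to check that $\E\Delta_q(x)\ge\eps/C$. With probability at least $\eps/2$, the last event involving $v$ is a replacement. The new value then has the coefficient $1-1/n\ge1/2$ in $x_v-\bar x$, and we conclude by Jensen's inequality over the other values.
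\end{proof}

Part (b) identifies the distribution of the descriptors. Indeed, $|\Delta_q(x)^{1/q}-\Delta_q(z)^{1/q}|$ and the $q$-Wasserstein distance between $\nu(x)$ and $\nu(z)$ are both at most $n^{-1/q}|\Pi(x-z)|_q$.

\begin{remark}
The condition $\E\Delta_q(x)/\eps\to\infty$ cannot be dropped. On the complete graph, as $n\to\infty$ and then $\eps\to0$, we have $\E\Delta(z)\sim\eps\sigma^2$, whereas $\E\Delta(x)\sim2\eps\sigma^2$ by \cite{MMGH}.
\end{remark}

The next result, proved in Appendix~\ref{app:conc}, needs no such condition.

\begin{proposition}\label{prop:conc}
If $|\xi|\le\Lambda$, then on every connected network
\[
\Var\Delta(x)\le\frac{48\Lambda^2}n\big(\E\Delta(x)+R\eps\sigma^2\big).
\]
\end{proposition}

For bounded values and in the setting of Corollary~\ref{cor:all}, it follows that $\Delta(x)/\E\Delta(x)\to1$ in probability whenever $n\,\E\Delta(x)\to\infty$, and in particular when $n\eps\to\infty$. In that regime, the gap between the variance and the typical deviation that we exhibit below is present in almost every snapshot of the system.

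\section{Applications}\label{sec:app}

\subsection{Finite-dimensional networks}

For $d>0$ we set
\[
\alpha=1+\frac2d,\qquad \ell=\eps^{-1/(d+2)},\qquad\text{so that }\eps\ell^2=\ell^{-d}=\eps^{1/\alpha}.
\]
A ball of radius $\ell$ in dimension $d$ sees about one arrival during its mixing time $\ell^2$, and this arrival shifts the values in the ball by about $\ell^{-d}$. The next result shows that only the spectral dimension of the network matters for this scale.

\begin{corollary}\label{cor:dim}
In the setting of Corollary~\ref{cor:all}(a), suppose that for some real $d>2$, some $\kappa\geq1$ and all $v$,
\begin{align*}
P_t(v,v)-\tfrac1n&\le\kappa t^{-d/2}&&\text{for }t>0,\\
P_t(v,v)-\tfrac1n&\ge\kappa^{-1}t^{-d/2}&&\text{for }1\le t\le4\ell^2 .
\end{align*}
Then $\E\Delta_q(x)\asymp\eps^{q/\alpha}$ for $1<q<\alpha$, and $\E\Delta_q(x)\asymp\eps$ for $\alpha<q\le2$. The constants also depend on $d$ and $\kappa$.
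\end{corollary}
\begin{proof}
The matrix $k_t$ is positive semidefinite, so its entries are at most $\kappa t^{-d/2}$ in absolute value. Its rows have $\ell^1$ norm at most $2$. Hence
\begin{equation}\label{eq:rows}
|k_t\delta_v|_p^p\le C\min\big(1,t^{-d(p-1)/2}\big),\qquad1\le p\le2 .
\end{equation}
For $q>\alpha$ this is integrable with $p=q$, so $N_q(k^v)^q\le C\eps$. For $q<\alpha$, use the $L^q$ norm for $t\le\ell^2$ and the $L^2$ norm for $t>\ell^2$. This gives $N_q(k^v)\le C\ell^{-d}$.

Conversely, let $f$ be the restriction of $k^v$ to $t\in[\ell^2,2\ell^2]$. Since $|k_t\delta_v|_2^2=e^{-2\eps t}(P_{2t}(v,v)-1/n)$, we have $\|f\|_{L^2}\ge\ell^{-d}/C$, while $\|f\|_{L^\infty}\le C\ell^{-d}$. Thus $\|f\|_{L^{q'}}\le C\|f\|_{L^2}$, and \eqref{eq:dual} gives $N_q(k^v)\ge\ell^{-d}/C$. Corollary~\ref{cor:all}(a) concludes the proof.
\end{proof}

On tori we obtain the limit law itself. Limits of empirical distributions are weak limits, in probability.

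\begin{theorem}\label{thm:torus}
Consider the torus $(\Z/N\Z)^d$ with $c_e=1/(2d)$. Fix $d$ and $\DD$, and let $\eps\to0$ and $N\to\infty$.
\begin{enumerate}
\item[(a)] If $d=1$ and $N\sqrt\eps\to\infty$, then $\E\Delta(x)\sim\frac{\sigma^2}2\sqrt\eps$, and $\nu(x/\sqrt{\E\Delta(x)})$ converges to the Gaussian law $\mathcal N(0,1)$.
\item[(b)] If $d=2$ and $N\sqrt\eps\to\infty$, then $\E\Delta(x)\sim\frac{\sigma^2}\pi\eps\log\frac1\eps$, and $\nu(x/\sqrt{\E\Delta(x)})$ converges to $\mathcal N(0,\frac12)$.
\item[(c)] If $d\ge3$ and $N/\ell\to\infty$, then $\E\Delta(x)\asymp\eps$, and $\nu(x/\eps^{1/\alpha})$ converges to the law of the centered $\alpha$-stable variable $S$ given by
\[
\E e^{\ii\zeta S}=\exp\Big(-\alpha\kappa_d\int_0^\infty\frac{\psi(\zeta y)}{y^{1+\alpha}}\,dy\Big),\qquad
\kappa_d=\frac2\pi\Big(\frac d{d+2}\Big)^{1+d/2}.
\]
Moreover, $\Delta_q(x)/\eps^{q/\alpha}\to\E|S|^q$ in probability for $0<q<\alpha$.
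\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:torus}. Observe that the limit in (c) has infinite variance, even when the arriving values are bounded or Gaussian. In (b), the missing half of the variance comes from the arrivals younger than $\eps^{-1/2}$, which are too sparse to affect a typical agent.

\subsection{Expanders}

On expanders, $\E\Delta_q(x)\asymp\eps$ for all $q\in(1,2]$, by Corollary~\ref{cor:all}(a) and the exponential decay of $k_t$. The shot noise thus gives orders of magnitude only, and we describe the tails directly.

\begin{theorem}\label{thm:exp}
Let $u$ and $v$ be two independent uniformly chosen positions in a connected network.
\begin{enumerate}
\item[(a)] For every $y>0$ there holds $\P(|x_u-x_v|>y)\le\dfrac{12\sigma\eps}{\lambda_2y}$.
\item[(b)] There are $a,\beta>0$, depending only on $\DD$, such that under Assumption~\ref{ass}
\[
\P(|x_u-x_v|>ay)\ge\beta\min(1,\eps/y)\qquad\text{for }4/n\le y\le1/2 .
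\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) We use a truncation argument, as in \cite{BG}. Let $r=y/2$, and let $\Phi$ be the convex function with $\Phi(0)=0$ and $\Phi'(s)=\max(-r,\min(s,r))$. Consider the descriptor $H(x)=\min_m\sum_w\Phi(x_w-m)$. At a minimizer $m$, the vector $g_w=\Phi'(x_w-m)$ sums to zero. Since $\Phi'$ is nondecreasing and $1$-Lipschitz,
\[
\Phi(s)\ge\Phi(s_0)+\Phi'(s_0)(s-s_0)+\tfrac12\big(\Phi'(s)-\Phi'(s_0)\big)^2 .
\]
Apply this at both ends of an edge $e$, with $s_0$ their midpoint and $m$ fixed. It shows that a gossip on $e$ decreases $H$ by at least $\frac14(b_e^\top g)^2$. A replacement at $w$ increases $H$ by at most $r|\xi-x_w|$. Stationarity and \eqref{eq:apriori} then yield
\[
\frac{\lambda_2}2\E|g|_2^2\le\frac14\sum_ec_e\E(b_e^\top g)^2\le\sqrt2\,n\eps r\sigma .
\]
The expected fraction of agents with $|x_w-m|>r$ is therefore at most $2\sqrt2\,\eps\sigma/(\lambda_2r)$. If $|x_u-x_v|>y$, then $u$ or $v$ is such an agent.

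(b) Fix $v$ and follow the vector $g(t)=B_t^\top\delta_v\ge0$ as the age $t$ grows. A gossip averages two of its entries. A replacement at $w$ receives the weight $g_w$ in \eqref{eq:weights} and sets $g_w$ to zero. Call $w$ \emph{heavy} if $g_w>y$. The excess $\sum_w(g_w-y)_+$ starts at $1-y$ and eventually vanishes. It only changes at events involving a heavy position, and a gossip decreases it by at most $y$.

Hence, if no weight $W_{vj}$ exceeds $y$, the first $\lceil(1-y)/y\rceil$ events involving a heavy position are all gossips. By Assumption~\ref{ass}, each such event is a gossip with conditional probability at most $1/(1+\eps)$. Therefore
\[
\P\big(\max_jW_{vj}>y\big)\ge1-(1+\eps)^{-1/(2y)}\ge\tfrac14\min(1,\eps/y).
\]
Condition on the clocks, and suppose that $W_{vj}>y$. Since $\sum_uW_{uj}\le1$ and $y\ge4/n$, at least half of the positions $u$ satisfy $W_{uj}\le y/2$. For these, $\xi_j$ has a coefficient larger than $y/2$ in $x_v-x_u$. As $\DD$ is not a point mass, there are $a,\beta>0$ such that $\P(|\xi-m|>2a)\ge8\beta$ for all $m\in\R$. Conditioning on the other values concludes the proof.
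\end{proof}

On an expander with $n\ge4/\eps$, we thus have $\P(|x_u-x_v|>y)\asymp\eps/y$ in the whole range $a\eps\le y\le a/2$. Part (b) holds on every network, so expanders are optimal up to constants.

\subsection{Dense networks}

We finally return to the setting of \cite{MMGH}. For $p\in(0,1)$, give each node $i$ of the infinite rooted binary tree an independent value $\xi_i\sim\DD$, and mark it independently with probability $p$. Let $|i|$ be its depth. Define $X_p$ as the sum of $2^{-|i|}\xi_i$ over the marked nodes that have no marked strict ancestor.

\begin{theorem}\label{thm:dense}
Fix $\eps$, and consider networks with $\max_ec_e\to0$ and $\sum_{e\ni v}c_e\to1$ uniformly in $v$, such as complete graphs with $c_e=1/n$. Then $\nu(x)$ converges to the law of $X_p$, with $p=\eps/(1+\eps)$.

Moreover, if $p=\omega2^{-m}$ with $\omega\in[1,2)$ fixed and the integer $m\to\infty$, then $X_p/p$ converges in law to the semistable variable $S_\omega$ given by
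\[
\E e^{\ii\zeta S_\omega}=\exp\Big(-\sum_{l\in\Z}\omega2^l\,\psi\Big(\frac\zeta{\omega2^l}\Big)\Big).
\]
\end{theorem}
\begin{proof}
Follow a lineage of weight $1$ from $v$ into the past. At a replacement, a lineage stops and collects the new value. At a gossip, it splits into two lineages of half its weight, one at each end of the edge. Freeze the lineages that have split $J$ times.

This exploration involves at most $2^J$ events, and each of them is a gossip between two active lineages with conditional probability $O(2^J\max_ec_e)$. Apart from such events, active lineages use disjoint clocks, and each of them stops before splitting with probability $p+o(1)$. The weighted sum of the collected values thus converges in law to the part of $X_p$ coming from depths less than $J$. The frozen lineages have expected total weight $(1-p)^J+o(1)$, so they contribute at most $\sigma(1-p)^J+o(1)$ to $x_v$ in $L^1$.

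The same exploration from two distinct positions gives two independent copies of $X_p$, uniformly in the positions. The empirical distribution of the $x_v$ therefore converges, and $\bar x\to0$ by \eqref{eq:apriori}.

For the second claim, let $X'$ be the sum of $2^{-|i|}\xi_i$ over all marked nodes, which converges in $L^2$. A node of depth $j$ is marked and has a marked strict ancestor with probability at most $jp^2$. Bounding the depths $j\le m$ in $L^1$ and the others in $L^2$, we get
\[
\E|X_p-X'|\le\sigma m^2p^2+\sigma p\Big(\sum_{j>m}j2^{-j}\Big)^{1/2}=o(p).
\]
Finally, $\E e^{\ii\zeta X'/p}=\prod_{j\ge0}\big(1-p\,\psi(\zeta2^{-j}/p)\big)^{2^j}$. Set $l=j-m$. Since $|\psi(s)|\le\min(2,\sigma^2s^2/2)$, the series in the statement converges absolutely and the product tends to the announced limit.
\end{proof}

One has $\E X_p^2=2p\sigma^2/(1+p)=\sigma^2/(1+\rho)$, which is the large-system value found in \cite{MMGH}. For values $\xi=\pm1$, the laws of the $S_\omega$ have distinct L\'evy measures. The distribution then oscillates periodically in $\log\eps$, as in the St.~Petersburg game \cite{ML}, and the variance shows no trace of this.

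\section{Conclusions}

We have shown that the stationary state of open gossip on a graph is approximated by an explicit shot noise. On large graphs of bounded degree, the heat kernel thus determines the expected disagreements of orders $1<q\le2$ up to constants, and their distribution whenever they are much larger than $\eps$. On lattices of dimension at least $3$ and on expanders, the values are heavy-tailed, and the variance gives the wrong order of magnitude for almost all agents.

Our results concern a fixed graph with replacements, and do not cover systems whose size or topology varies. On sparse expanders we have determined the tails up to constants, but not a limit law. We have also not described the law of $\Delta$ when $n\eps$ stays bounded and $\E\Delta$ is of order $\eps$.

\appendix

\section{Effect of events}\label{app:events}

\subsection{Proof of Lemma~\ref{lem:gossip} (Gossip)}

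The gossip matrices are symmetric, so $A_t$ and $A_t^\top$ have the same law for each $t$. It suffices to treat $g_t=A_t^\top g$, which is gossip without replacements started from $g$. It has mean drift $-Lg_t$ and jumps $-\frac12(b_e^\top g_t)b_e$. Differentiating $s\mapsto\E|P_{t-s}g_s|_2^2$ gives
\[
\E|g_t-P_tg|_2^2=\frac14\int_0^t\sum_ec_e\,\E(b_e^\top g_s)^2\,|P_{t-s}b_e|_2^2\,ds .
\]
Now $\int_0^\infty|P_tb_e|_2^2dt=\frac12b_e^\top L^\dagger b_e\le R/2$. A gossip on $e$ decreases $|g_s|_2^2$ by $\frac12(b_e^\top g_s)^2$, so $\int_0^\infty\sum_ec_e\E(b_e^\top g_s)^2ds\le2|g|_2^2$. Integrating in $t$ yields \eqref{eq:L2}.

Consider the linear map $g\mapsto(D_tg)_{t\in J}$ from $\ell^p$ to the $L^p$ space whose norm is the left side of \eqref{eq:Lq}. Its norm is at most $2$ for $p=1$, and at most $\min(2,\sqrt{R/4T})$ for $p=2$. With $\theta=1-1/q$, the Riesz--Thorin theorem bounds its norm for $p=q$ by $2^{1-2\theta}(R/4T)^\theta$. The last quantity also dominates $\min(2,\sqrt{R/4T})$, which proves \eqref{eq:Lq}.

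\subsection{Proof of Lemma~\ref{lem:repl} (Replacements)}

Follow the vector $e^{\eps s}A_{-s}x(s)$ for $s\le0$. It equals $x$ at $s=0$, and tends to $0$ in $L^2$ as $s\to-\infty$ by \eqref{eq:apriori}. It is not affected by gossips. It has the drift $\eps K_{-s}x(s)$, and it jumps by $K_{t_j}\delta_{w_j}(\xi_j-x_j^-)$ at arrival $j$. Adding up these contributions gives the claim.

\section{Moments of the shot noise}\label{app:moments}

\subsection{Proof of Lemma~\ref{lem:moments}}

Given $\GG$, both $Y(f)$ and $U(f)$ are integrals against the compensated process of arrivals, in forward time. Their predictable integrands are $f\xi$ and $fx_w((-t)^-)$. Such an integral has norm at most $2$ as a map from $L^1$ to $L^1$, and is an isometry in $L^2$. By interpolation it has norm at most $2$ in $L^q$. Write $f=f_1+f_2$, where we may assume $|f_1|,|f_2|\le|f|$. Bounding the first part in $L^q$ and the second in $L^2$, and using \eqref{eq:apriori}, we obtain the conditional upper bounds. For deterministic $f$, the same computation without conditioning uses $\E x_w^2\le\eta^2$ instead.

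For the lower bound we may take $f\ne0$ deterministic. Let $h=2(\E|Y(f)|^q)^{1/q}$. For $0\le\zeta\le1/h$ we have $|\E e^{\ii\zeta Y(f)}|\ge1/2$, that is,
\[
\int\E\big(1-\cos(\zeta f\xi)\big)\,d\mu\le\log2 .
\]
Average over $\zeta$, and use $1-\frac{\sin s}s\ge\frac17\min(1,s^2)$. This gives
\[
\int\min(1,f^2/h^2)\,d\mu\le C_0:=\frac{7\log2}{\E\min(1,\xi^2)} .
\]
Let $F=\{|f|>h\}$, $f_1=f\1_F$ and $f_2=f-f_1$. Then $\|f_2\|_{L^2}\le\sqrt{C_0}\,h$ and $\mu(F)\le C_0$. The variable $Y(f_1)$ is the conditional expectation of $Y(f)$ given the arrivals in $F$. Keeping only the event that there is exactly one such arrival, we get
\[
h^q\ge\E|Y(f_1)|^q\ge e^{-C_0}\,\E|\xi|^q\,\|f_1\|_{L^q}^q .
\]
Hence $N_q(f)\le Ch$.

\subsection{Proof of Lemma~\ref{lem:resist}}

Let $g=(\eps I+L)^{-1}\Pi\delta_v$ and $Q=g^\top Lg>0$. Then $g$ sums to zero, $\|k^v\|_{L^2(\mu)}^2=\frac\eps2g_v$, and $g_v=\eps|g|_2^2+Q$. Take a simple path $v=v_0,v_1,\dots$ ending at a position where $g\le0$. Effective resistance satisfies the triangle inequality \cite[Chapter~2]{LP}, so $(g_v-g_{v_i})^2\le iRQ$. The path therefore contains at least $g_v^2/(4RQ)$ positions at which $g\ge g_v/2$, and $|g|_2^2\ge g_v^4/(16RQ)$. It follows that
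\[
g_v^2\le4\sqrt R\,|g|_2\sqrt Q\le2\sqrt{R/\eps}\,\big(\eps|g|_2^2+Q\big)=2\sqrt{R/\eps}\;g_v ,
\]
which proves the lemma.

\section{Proof of the shot-noise approximation}\label{app:main}

We prove Theorem~\ref{thm:main}. We may assume $R\eps\le1$, because the left side of \eqref{eq:main} is at most $2\sigma$. Let $\theta=1-1/q$ and
\[
\bar A_t=e^{-\eps t}\Pi A_t,\qquad\bar D_t=e^{-\eps t}D_t=\bar A_t-k_t .
\]
By Lemma~\ref{lem:repl},
\begin{equation}\label{eq:three}
\Pi(x-z)=Y(\bar D)-U(\bar D)-U(k).
\end{equation}
For a $\GG$-measurable matrix function $K$, let $[K]=\|Y(K)\|_q$. This is a seminorm, and Lemma~\ref{lem:moments} gives
\begin{equation}\label{eq:equiv}
[K]^q\asymp\frac1n\sum_v\E N_q(K^v)^q .
\end{equation}
By Jensen's inequality, $[K]$ does not increase if we restrict $K$ to a set of ages or replace it by its expectation. Let $M=[\bar A]$, so that $0<Z=[k]\le M<\infty$. The rows of $\bar A_t$ have $\ell^q$ norm at most $2$, so
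\begin{equation}\label{eq:MT}
M_T:=[\1_{(0,2T]}\bar A]\le C\min\big(M,(\eps T)^{1/q}\big).
\end{equation}

\subsection{Arrivals of comparable ages}

\begin{lemma}\label{lem:block}
For every $T>0$ there holds $[\1_{(T,2T]}\bar D]\le C(R/T)^\theta M_T$.
\end{lemma}
\begin{proof}
Let $u\in[T/2,T]$, to be chosen below. Since $(T,2T]\subset(u,u+2T]$, it suffices to bound the contribution of the ages $u+r$ with $0<r\le2T$. Write $A_{u+r}=A_uA'_r$, where $A'$ is built from the gossips older than $u$. It is a copy of $A$ that is independent of $A_u$. As $D_u=D_u\Pi$ and $D'_r=\Pi D'_r$, we have
\begin{equation}\label{eq:split}
\bar D_{u+r}=e^{-\eps u}D_u\bar A'_r+k_u\bar D'_r .
\end{equation}

The first term of \eqref{eq:split} contributes the vector $e^{-\eps u}D_uX$. Here $X$ is independent of $D_u$ and has the law of $Y(\1_{(0,2T]}\bar A)$, which does not depend on $u$. Apply \eqref{eq:Lq} with $J=[T/2,T]$ and integrate over this law. We find $u\in J$ such that
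\[
\|D_uX\|_q\le C(R/T)^\theta M_T .
\]

We fix this $u$ and treat the second term of \eqref{eq:split} row by row. Its row $v$ is $e^{-\eps r}(D'_r)^\top g$, with $g=k_u\delta_v$. Take any decomposition $\1_{(0,u]}k^v=f_1+f_2$, let $p_1=q$ and $p_2=2$, and define
\[
g_i=\frac1u\int_0^ue^{-\eps(u-t)}P_{u-t}f_i(t,\cdot)\,dt .
\]
The semigroup property gives $g=g_1+g_2$. Since $P_t$ contracts every $\ell^p$ norm, we also have $\eps u|g_i|_{p_i}^{p_i}\le\|f_i\|_{L^{p_i}(\mu)}^{p_i}$. Using \eqref{eq:Lq} with $J=(0,2T]$ and $2T\le4u$, we obtain
\[
\Big(\eps\int_0^{2T}\E|(D'_r)^\top g_i|_{p_i}^{p_i}\,dr\Big)^{1/p_i}\le C(R/T)^\theta\|f_i\|_{L^{p_i}(\mu)} .
\]
The norm $N_q$ of this row thus has a $q$-th moment at most $\big(C(R/T)^\theta N_q(\1_{(0,u]}k^v)\big)^q$. By \eqref{eq:equiv}, the second term contributes at most $C(R/T)^\theta[\1_{(0,u]}k]$. Finally, $[\1_{(0,u]}k]\le M_T$ because $k=\E\bar A$.
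\end{proof}

\subsection{Summation over the ages}

Let $q<2$, so that $0<\theta<1/q$. Apply Lemma~\ref{lem:block} with $T=2^mM^q/\eps$ for all $m\in\Z$, and use \eqref{eq:MT}. Since $1-q\theta=2-q$,
\begin{equation}\label{eq:sum}
[\bar D]\le C(R\eps)^\theta M^{2-q}\sum_{m\in\Z}2^{-m\theta}\min(1,2^{m/q})\le C(R\eps)^\theta M^{2-q}.
\end{equation}
For $q=2$, the same bound follows directly from \eqref{eq:L2}.

Now $M\le Z+[\bar D]$, so either $M\le2Z$ or $M\le2[\bar D]$. In the second case, \eqref{eq:sum} gives $M\le C(R\eps)^{1/q}$. In both cases, substituting into \eqref{eq:sum} yields
\begin{equation}\label{eq:Dfinal}
[\bar D]\le C\big((R\eps)^\theta Z^{2-q}+(R\eps)^{1/q}\big).
\end{equation}

\subsection{Effect of the departures}

Lemma~\ref{lem:moments} and \eqref{eq:equiv} give $\|U(\bar D)\|_q\le C[\bar D]$ and $\|U(k)\|_q\le C\eta Z$. To bound $\eta$, write $e^{-\eps t}A_t(v,w)=e^{-\eps t}/n+k^v+\bar D^v$. Lemmas~\ref{lem:repl} and \ref{lem:moments} with $q=2$, Lemma~\ref{lem:resist} and \eqref{eq:L2} then show that
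\[
\eta^2\le C\Big(\frac1n+\sqrt{R\eps}+R\eps\Big),\qquad\text{so}\qquad\eta\le C\big(n^{-1/2}+(R\eps)^{1/4}\big).
\]
Lemma~\ref{lem:resist} also gives $Z\le\|\Pi z\|_2\le\sigma(R\eps)^{1/4}$. Since $q/4\ge1-1/q$,
\[
(R\eps)^{1/4}Z\le C(R\eps)^{q/4}Z^{2-q}\le C(R\eps)^\theta Z^{2-q}.
\]
Together with \eqref{eq:three} and \eqref{eq:Dfinal}, this proves Theorem~\ref{thm:main}.

\section{Concentration of the variance}\label{app:conc}

We prove Proposition~\ref{prop:conc}. Let $F=|\Pi x|_2^2=n\Delta(x)$. For a past event, let $h$ be the change in $x$ caused by deleting this event. The Poincar\'e inequality for Poisson processes and the Mecke formula \cite[Theorems~18.7 and 4.1]{LaP} bound $\Var F$ by the expected sum, over all events, of the squared changes in $F$. (This inequality is applied to the averaging process in \cite{sau2}.) Thus
\[
\Var F\le\E\sum_{\rm events}\big(2h^\top\Pi x+|\Pi h|_2^2\big)^2 .
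\]
Let $t$ be the age of the event and $x'$ the state just before it. Then $h=\frac12(b_e^\top x')B_{t^-}b_e$ for a gossip on $e$, and $h=(x'_w-\xi)B_{t^-}\delta_w$ for a replacement at $w$. In both cases $|h|_2^2\le4\Lambda^2$, so
\begin{equation}\label{eq:ES}
\Var F\le8\,\E\sum_{\rm events}(h^\top\Pi x)^2+8\Lambda^2\,\E\sum_{\rm events}|\Pi h|_2^2 .
\end{equation}

For the first sum, let $g(t)=B_t^\top\Pi x$. The quantity $|g(t)|_2^2$ starts at $F$. It decreases by $\frac12(b_e^\top g)^2$ at a gossip and by $g_w^2$ at a replacement. In both cases, $(h^\top\Pi x)^2$ is at most $4\Lambda^2$ times the decrement. The first sum is thus at most $4\Lambda^2F$, for every realization.

For the second sum we use the Mecke formula and the independence of $x'$ and $B_{t^-}$. By \eqref{eq:weights} and \eqref{eq:apriori}, the replacements contribute at most $2\sigma^2\E\sum_j|\Pi W_{\cdot j}|_2^2=2\E F$. The gossips contribute at most
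\[
\frac14\sum_ec_e\,\E(b_e^\top x)^2\int_0^\infty\E|B_tb_e|_2^2\,dt .
\]
The stationarity of $\E|x|_2^2$ gives $\sum_ec_e\E(b_e^\top x)^2\le2n\eps\sigma^2$.

To bound the integral, note that $B_tb_e$ has the law of $g(t)=B_t^\top b_e$, and let $G=(\eps I+L)^{-1}$. We have $\eps G_{ww}\le1$, and $b_{e'}^\top Gb_{e'}\le R$ for every edge $e'$. Hence
\[
\frac d{dt}\E\,g^\top Gg\le-2\E|g|_2^2+\E|g|_2^2+\frac R4\sum_{e'}c_{e'}\E(b_{e'}^\top g)^2 .
\]
The last sum has integral at most $2|b_e|_2^2=4$, so $\int_0^\infty\E|g|_2^2\,dt\le2R$. The gossips thus contribute at most $nR\eps\sigma^2$. Now \eqref{eq:ES} gives $\Var F\le48\Lambda^2\E F+8\Lambda^2nR\eps\sigma^2$, and we divide by $n^2$.

\section{Limit laws on tori}\label{app:torus}

We prove Theorem~\ref{thm:torus}. Constants may depend on $d$ and on the argument $\zeta$ of the characteristic functions. Assumption~\ref{ass} holds for small $\eps$, and $R\le4d$.

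The eigenvalues of $L$ are $\frac1{2d}\sum_i(1-\cos\varphi_i)$, with $\varphi\in\frac{2\pi}N\Z^d\cap(-\pi,\pi]^d$. Let $\gamma_\tau(y)=(d/\pi\tau)^{d/2}e^{-d|y|^2/\tau}$ on $\R^d$. Comparing the Fourier sums with integrals gives the following standard facts.
\begin{enumerate}
\item[(H1)] $P_t(v,v)-1/n\le Ct^{-d/2}$ for all $t>0$. In particular, \eqref{eq:rows} holds and the entries of $k_t$ are at most $Ct^{-d/2}$ in absolute value.
\item[(H2)] $P_t(v,v)-1/n\sim(d/\pi t)^{d/2}$ when $t\to\infty$ and $t/N^2\to0$.
\item[(H3)] If $N/\ell\to\infty$, then for each $\tau>0$ the function $y\mapsto\ell^dk_{\ell^2\tau}(0,\lfloor\ell y\rfloor)$, set to $0$ outside a centered fundamental domain, converges to $\gamma_\tau$ in $L^2(\R^d)$.
\end{enumerate}
In (H3), pointwise convergence is the local limit theorem, and the norms converge by (H2). We also use $|\psi(a)|\le\min(\sigma|a|,\sigma^2a^2/2)$ and $|\psi(a)-\psi(b)|\le\sigma^2|a-b|(|a|+|b|)$.

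Let $s=\|\Pi z\|_2$ if $d\le2$, and $s=\ell^{-d}$ if $d\ge3$. By \eqref{eq:cf}, each $(z_v-\bar z)/s$ has the characteristic function $e^{-\Psi(\zeta)}$, where $\Psi(\zeta)=\int\psi(\zeta k^0/s)\,d\mu$.

\subsection{Dimensions one and two}

We have $s^2=\sigma^2\eps\int_0^\infty e^{-2\eps t}(P_{2t}(0,0)-1/n)\,dt$. By (H1) and (H2),
\[
s^2\sim\frac{\sigma^2}2\sqrt\eps\quad(d=1),\qquad s^2\sim\frac{\sigma^2}\pi\eps\log\frac1\eps\quad(d=2).
\]
In both cases $s^2/\eps\to\infty$. Theorem~\ref{thm:main} with $q=2$ gives $\|\Pi(x-z)\|_2=o(s)$, and hence $\E\Delta(x)\sim s^2$.

Note also that $\ell^{-d}/s\to0$. The ages $t\le\ell^2$ contribute $O(\eps\ell^2/s)=O(\ell^{-d}/s)$ to $\Psi$, which is negligible. For $t>\ell^2$ we have $|k^0|/s\le C\ell^{-d}/s\to0$, so $\psi(a)$ may be replaced by $\sigma^2a^2/2$. Therefore $\Psi(\zeta)\to\chi\zeta^2/2$, where $\chi$ is the limiting fraction of $s^2$ that comes from the ages $t>\ell^2$.

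For $d=1$, the younger ages contribute $O(\eps\ell)=O(\eps^{2/3})$ to $s^2$, so $\chi=1$. For $d=2$ we have $\ell^2=\eps^{-1/2}$, and
\[
\chi=\lim\frac1{\log(1/\eps)}\int_{\eps^{-1/2}}^{\eps^{-1}}\frac{dt}t=\frac12 .
\]

\subsection{Higher dimensions}

Let $d\ge3$. The upper bounds in the proof of Corollary~\ref{cor:dim} only use (H1). With Corollary~\ref{cor:all}(a), they give $\E\Delta(x)\asymp\eps$ and $\|\Pi z\|_q\le Cs$ for $1<q<\alpha$. For such $q$ we have $\eps^{1/q}=o(s)$, so Theorem~\ref{thm:main} gives $\|\Pi(x-z)\|_q=o(s)$.

Substituting $t=\ell^2\tau$, we obtain
\[
\Psi(\zeta)=\int_0^\infty\ell^{-d}\sum_w\psi\big(\zeta\ell^dk_{\ell^2\tau}(0,w)\big)\,d\tau .
\]
By (H3), the integrand converges to $\int_{\R^d}\psi(\zeta\gamma_\tau(y))\,dy$. By \eqref{eq:rows} with $p=1$ and $p=2$, it is dominated by $C\min(1,\tau^{-d/2})$. Hence $\Psi(\zeta)\to\iint\psi(\zeta\gamma_\tau(y))\,dy\,d\tau$.

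By scaling, the set $\{(\tau,y):\gamma_\tau(y)>r\}$ has measure $\kappa_dr^{-\alpha}$, where $\kappa_d$ is its measure for $r=1$. With $\omega_d$ the volume of the unit ball,
\[
\kappa_d=\omega_d\int_0^{d/\pi}\Big(\frac\tau2\log\frac d{\pi\tau}\Big)^{d/2}d\tau=\frac2\pi\Big(\frac d{d+2}\Big)^{1+d/2}.
\]
The limit of $\Psi$ is therefore the exponent of $S$.

\subsection{Empirical distributions}

We show, in every dimension, that the empirical characteristic function of $\Pi z/s$ has vanishing variance. There holds
\[
|\psi(a+b)-\psi(a)-\psi(b)|=\big|\E(1-e^{\ii a\xi})(1-e^{\ii b\xi})\big|\le\min\big(\sigma^2|a||b|,2\sigma|a|\big).
\]
Apply this in \eqref{eq:cf} with $a=\zeta k^u/s$ and $b=-\zeta k^v/s$, and average over $u$ and $v$. The rows and columns of $k_t$ have $\ell^1$ norm at most $2e^{-\eps t}$. With (H1), the variance is thus at most
\[
C\eps\int_0^\infty e^{-\eps t}\min\Big(\frac1{ns^2},\frac1s,\frac{t^{-d/2}}{s^2}\Big)dt .
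\]
For $d\le2$, this is at most $C/(ns^2)\to0$. For $d\ge3$, it is at most $C\int_0^\infty\min(\ell^d/n,1,\tau^{-d/2})\,d\tau\to0$.

Hence $\nu(z/s)$ converges in probability to the announced law. So does $\nu(x/s)$, because $\|\Pi(x-z)\|_1=o(s)$. Finally, for $d\ge3$, $\E\Delta_p(x/s)$ is bounded for every $p<\alpha$. This uniform integrability gives the convergence of $\Delta_q(x/s)$ for $q<\alpha$, and completes the proof.

\end{document}
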